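# A Two-Sided Trek Separation Theorem for Independence of Linear Combinations in Partially Non-Linear and Cyclic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Searches for latent variables commonly use constraints on the rank of covariance sub-matrices. I study a stronger constraint: after $a$ linear dimensions of one set of variables and $b$ of another are discarded, the remaining linear combinations are independent. I give a necessary and sufficient graphical condition for this constraint to be entailed. The graph may contain latent variables and cycles, any specified edges may be non-linear, and any specified errors may be non-Gaussian. The errors are assumed independent, and the equations are assumed to have a reduced form. The condition contains trek separation, its extension by Spirtes (2013), and the vertex-cut criterion for independent noise as special cases. The constraints can be tested simultaneously at every sample size without distributional assumptions. They also identify direct effects among indicators when no indicator is pure, provided these effects are linear and acyclic, the measurement errors are non-Gaussian, and the loadings and two or more latents satisfy a rank condition and a non-linearity condition.

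## 1 INTRODUCTION

A scientist who measures unobserved traits through indicators needs to know which features of the data bear on the hidden causal structure. Conditional independence rarely holds among indicators, so most searches use other constraints. Three results are central:

- The Trek Separation Theorem (Sullivant et al. 2010) computes the generic rank of $\mathrm{cov}(\mathbf A,\mathbf B)$ in a linear model. It is the least total size of two choke sets, one on the side of $\mathbf A$ and one on the side of $\mathbf B$.
- Spirtes (2013) showed that the rank bound survives non-linearity and feedback, as long as the model is linear and acyclic below the choke sets.
- In linear non-Gaussian models, a linear combination of $\mathbf A$ can be independent of all of $\mathbf B$ (Cai et al. 2019, Xie et al. 2020). The dimension of the space of such combinations is given by a vertex cut (Dai et al. 2022).

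More recently, Dai et al. (2026) characterized equivalence of linear non-Gaussian models with latents and cycles. For non-linear models, Prashant et al. (2025) and Li et al. (2026) obtained rank constraints on Jacobians and Hessians, under additional restrictions on conditional distributions.

The three central results leave several gaps:

- A covariance rank reveals only the sum of the sizes of the choke sets.
- The converse in Spirtes (2013) uses linear models as counterexamples. It does not say when a given non-linear edge destroys a constraint.
- The independent noise criteria transform only one of the two sets, and assume linearity throughout.

My starting point is a step in Spirtes' proof. He writes $\mathbf A$ and $\mathbf B$ as linear functions of their choke sets plus independent remainders, and then takes covariances. Keeping the independence gives an observable constraint that records the two sizes separately. I determine exactly when such a constraint is entailed, for any pattern of linear and non-linear edges and of Gaussian and unrestricted errors.

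The difficult direction is necessity. The linear combinations may depend on the parameters, so a single model must defeat a continuum of candidates. That model must also be solvable in the presence of non-linear feedback.

Section 2 defines the models and constraints. Section 3 states the main theorem. Section 4 treats faithfulness, and section 5 treats testing and identification. Section 6 lists open questions. All proofs are in the Appendix.

## 2 STRUCTURAL EQUATION MODELS

Let $G$ be a finite directed graph without self-loops, with vertex set $\mathbf V$. Cycles are allowed, directed paths may repeat vertices, and each vertex is its own ancestor. Sets of vertices are in boldface and also denote the corresponding random vectors.

A *marking* of $G$ specifies a set $\mathbf F$ of *free* vertices and, for each $w\in\mathbf F$, a possibly empty set $\mathbf N(w)$ of its parents. The edges from $\mathbf N(w)$ to $w$ are *non-linear*. Write $\mathbf N(\mathbf S)=\bigcup_{w\in\mathbf S}\mathbf N(w)$. A *model* for the marked graph has equations

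$$X=\Lambda X+\varepsilon+\eta,\qquad \eta_w=\begin{cases}f_w(X_{\mathbf N(w)},\zeta_w)& w\in\mathbf F,\\ 0& w\notin\mathbf F.\end{cases}\tag{1}$$

Here $\Lambda_{wp}=0$ unless $p\to w$, and $I-\Lambda$ is invertible. The vector $\varepsilon$ is centered Gaussian with diagonal covariance $\Omega$, and zero variances are allowed. The functions $f_w$ are measurable, the $\zeta_w$ have arbitrary distributions, and all errors are jointly independent. Thus a free vertex with $\mathbf N(w)=\varnothing$ has a linear equation with an unrestricted error.

Put $M=(I-\Lambda)^{-1}$ and $Z=M\varepsilon$, so that $X=Z+M\eta$. Call $\mathbf S\subseteq\mathbf F$ *closed* if it contains every free ancestor of $\mathbf N(\mathbf S)$. For closed $\mathbf S$, the equations for $\eta_{\mathbf S}$ involve only $\eta_{\mathbf S}$, $Z_{\mathbf N(\mathbf S)}$ and $\zeta_{\mathbf S}$.

Every model is assumed to have a *reduced form*: for each closed $\mathbf S$, $\eta_{\mathbf S}$ is a measurable function of $(Z_{\mathbf N(\mathbf S)},\zeta_{\mathbf S})$. This holds when those subsystems have unique measurable solutions. It is automatic if no non-linear edge lies on a cycle.

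A *trek* from $\mathbf A$ to $\mathbf B$ consists of two directed paths with a common source, called its *top*, the first ending in $\mathbf A$ and the second in $\mathbf B$. The pair $(\mathbf C_A;\mathbf C_B)$ *t-separates* $\mathbf A$ from $\mathbf B$ if in each such trek the first path meets $\mathbf C_A$ or the second meets $\mathbf C_B$. Let $t(\mathbf A,\mathbf B)$ be the least value of $\#\mathbf C_A+\#\mathbf C_B$ over such pairs. The sets $\mathbf A$ and $\mathbf B$ may overlap.

**Theorem 1 (Trek Separation Theorem):** In a linear model with independent errors of finite variance, $\operatorname{rank}\mathrm{cov}(\mathbf A,\mathbf B)\le t(\mathbf A,\mathbf B)$. Equality holds outside a proper algebraic set of parameters. (Sullivant et al. 2010; for cyclic graphs, Draisma et al. 2013, Corollary 3.12, together with Menger's theorem.)

A distribution satisfies the *$(a,b)$ independence constraint* on $(\mathbf A,\mathbf B)$ if there are subspaces $\mathcal U\subseteq\mathbb R^{\mathbf A}$ and $\mathcal V\subseteq\mathbb R^{\mathbf B}$, of codimensions at most $a$ and $b$, such that

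$$(u\cdot\mathbf A)_{u\in\mathcal U}\quad\text{is independent of}\quad(v\cdot\mathbf B)_{v\in\mathcal V}.$$

A marked graph *entails* the constraint if each of its models satisfies it. The subspaces may depend on the model.

When covariances exist, the constraint implies $\operatorname{rank}\mathrm{cov}(\mathbf A,\mathbf B)\le a+b$. For Gaussian distributions the two are equivalent. In general, the rank bound is vacuous unless both sets have more than $a+b$ members, whereas the independence constraint has content as soon as $\#\mathbf A>a$ and $\#\mathbf B>b$.

## 3 THE TWO-SIDED TREK SEPARATION THEOREM

Roughly, independence requires deciding which terms $\eta_w$ may remain on each side. The combinations of $\mathbf A$ must cancel all the terms not assigned to them. Their Gaussian parts must also be uncorrelated with the Gaussian inputs of the terms assigned to $\mathbf B$.

More formally, form $G_{ext}$ by giving each free vertex $w$ two new parents $w^A$ and $w^B$, which have no other edges. For $\mathbf S,\mathbf T\subseteq\mathbf F$, put

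$$\mathbf K_A=\{w^A:w\in\mathbf F\setminus\mathbf S\}\cup\mathbf N(\mathbf T),\qquad \mathbf K_B=\{w^B:w\in\mathbf F\setminus\mathbf T\}\cup\mathbf N(\mathbf S).$$

Call $(\mathbf S,\mathbf T)$ a *split* if $\mathbf S$ and $\mathbf T$ are disjoint and $G_{ext}$ has no trek between $\mathbf K_A$ and $\mathbf K_B$. Equivalently, $\mathbf S$ and $\mathbf T$ are disjoint and closed, and no trek joins $\mathbf N(\mathbf S)$ to $\mathbf N(\mathbf T)$. From now on $t$ is computed in $G_{ext}$. This does not change its value on subsets of $\mathbf V$.

**Theorem 2 (Two-Sided Trek Separation Theorem):** A marked directed graph entails the $(a,b)$ independence constraint on $(\mathbf A,\mathbf B)$ if and only if some split satisfies

$$a\ge t(\mathbf A,\mathbf K_A),\qquad b\ge t(\mathbf K_B,\mathbf B),\qquad a+b\ge t(\mathbf A\cup\mathbf K_B,\ \mathbf B\cup\mathbf K_A).\tag{2}$$

Moreover, a single model violates all of the independence constraints that are not entailed.

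Each split can be checked by three maximum flow computations. If $\mathbf F=\varnothing$, condition (2) says $a+b\ge t(\mathbf A,\mathbf B)$, which is the criterion of Theorem 1.

At the other extreme, no error is assumed Gaussian. Say that $G$ is *linear below* $(\mathbf C_A;\mathbf C_B)$ if there is no non-linear edge on any directed path that starts in $\mathbf C_A$, never returns to $\mathbf C_A$, and ends in $\mathbf A$, and likewise for $\mathbf C_B$ and $\mathbf B$. These paths may contain cycles.

**Theorem 3:**

(i) Suppose every vertex is free. Then the $(a,b)$ constraint on $(\mathbf A,\mathbf B)$ is entailed if and only if $G$ is linear below some t-separating pair with $\#\mathbf C_A\le a$ and $\#\mathbf C_B\le b$.

(ii) If $\mathbf A$ and $\mathbf B$ are disjoint, every distribution of $(\mathbf A,\mathbf B)$ satisfying the constraint is generated by some acyclic model with such a pair, allowing latent variables and constant errors.

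So linearity below the choke sets is necessary as well as sufficient for these constraints, while acyclicity is not needed. By (ii), the independence constraint is the entire observable content of the hypothesis that such choke sets exist. With no non-linear edges and $b=0$, the least $a$ is the size of a smallest cut from the ancestors of $\mathbf B$ to $\mathbf A$, which is the criterion of Dai et al. (2022).

**Example 1.** Let $L_1$ be a parent of $X_1,X_2$, and $L_2$ a parent of $X_3,X_4$. Give each $X_i$ a further latent parent $H_i$, with $H_1,H_2\to L_2$ and $H_3,H_4\to L_1$. All vertices are free, and only the four edges from $L_1,L_2$ to the indicators must be linear. Non-linear feedback between $L_1$ and $L_2$ may be added.

For all sets of indicators $t(\mathbf A,\mathbf B)=\min(\#\mathbf A,\#\mathbf B)$, so no rank constraint is entailed. The ancestors of each indicator have disjoint paths to all four indicators, so no non-trivial constraint with $a=0$ or $b=0$ is entailed either. But $(\{L_1\};\{L_2\})$ yields the $(1,1)$ constraint on $(\{X_1,X_2\},\{X_3,X_4\})$. The model is therefore testable, although all of the earlier criteria are silent.

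**Example 2.** Let $L$ be a linear Gaussian effect of Gaussian variables $X_3,X_4$. Let $X_1,X_2$ be non-linear effects of $L$, and the only free vertices. Take $\mathbf A=\{X_1,X_2\}$ and $\mathbf B=\{X_3,X_4\}$. The only choke point is $L$, on the side of $\mathbf A$, and the graph is not linear below it. Nevertheless the split $(\mathbf F,\varnothing)$ gives the $(0,1)$ constraint, and so the tetrad difference vanishes. This effect of Gaussian regressors is familiar from Brillinger (1983). Theorem 2 determines where it occurs in an arbitrary graph.

## 4 FAITHFULNESS

Call a model *faithful* if every independence constraint that it satisfies is entailed by its marked graph. Inference from constraints to graphs requires faithful models to be typical.

In a *polynomial model of degree $D$*, each $f_w$ is a polynomial of degree at most $D$ in $X_{\mathbf N(w)}$ alone. If $\mathbf N(w)=\varnothing$, it is instead such a polynomial in a standard Gaussian $\zeta_w$. The parameters are $\Lambda$, the positive variances in $\Omega$, and the coefficients of the polynomials.

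**Theorem 4:**

(i) For every marked graph there is a polynomial $Q$ in finitely many moments of $X$, non-zero for some model, such that every model with those moments finite and $Q\ne0$ is faithful.

(ii) If no non-linear edge lies on a cycle, then for all sufficiently large $D$, Lebesgue almost every polynomial model of degree $D$ is faithful.

By (i), almost every model is faithful in any family with a connected open parameter set, analytic moments, and one member with $Q\neq0$. This allows non-linear feedback. Part (ii) covers non-linear equations with additive Gaussian errors, so non-linearity alone can reveal the two sizes separately.

## 5 TESTING AND IDENTIFICATION

A covariance can be changed arbitrarily by moving a tiny amount of probability, which obstructs distribution-free finite-sample tests of rank (cf. Bahadur & Savage 1956). Independence constraints do not have this defect. For a constraint $c=(\mathbf A,\mathbf B,a,b)$, define

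$$\delta_c(P)=\inf_{\mathcal U,\mathcal V}\ \sup_{u\in\mathcal U,\,v\in\mathcal V,\,s,t}\big|P(u\cdot\mathbf A\le s,\ v\cdot\mathbf B\le t)-P(u\cdot\mathbf A\le s)\,P(v\cdot\mathbf B\le t)\big|,$$

where the infimum is over subspaces of codimensions at most $a$ and $b$.

**Theorem 5:** $P$ satisfies $c$ if and only if $\delta_c(P)=0$. There is a universal constant $K$ with the following property. Let $P$ be any distribution of $d$ measured variables, $P_n$ the empirical distribution of $n$ independent observations, and $e_n=K\sqrt{(d+\log(1/\alpha))/n}$. Then, with probability at least $1-\alpha$,

$$|\delta_c(P_n)-\delta_c(P)|\le e_n\quad\text{for all }c\text{ simultaneously.}$$

Reject $c$ when $\delta_c(P_n)>e_n$. With probability at least $1-\alpha$, this rejects no true constraint and rejects every constraint with $\delta_c(P)>2e_n$. The marked graphs that entail no rejected constraint form a confidence set for the true graph. Its coverage requires no faithfulness, no moments, and no bound on the number of latents.

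The independent combinations themselves carry further information. Consider $d$ indicators with

$$X=\Theta X+\Phi L+e,\qquad L\in\mathbb R^k,\tag{3}$$

where $\Theta$ holds the direct effects among indicators and $\Phi$ the loadings. Assume:

- **(M1)** The graph of $\Theta$ is acyclic. The $e_i$ are non-constant and non-Gaussian, and $e_1,\dots,e_d,L$ are jointly independent.
- **(M2)** $k\ge2$, and $\Phi$ has rank $k$ after any two rows are deleted.
- **(M3)** For no linearly independent $\alpha,\beta\in\mathbb R^k$ is $\log E\,e^{i(s\alpha+t\beta)\cdot L}$, near the origin, a sum of $d+2$ functions that each depend on one linear form in $(s,t)$.

Condition (M3) is a non-linearity condition on the latents. It holds, for example, when $L_1$ is standard Gaussian and $L_2$ is $L_1^2$ plus independent Gaussian noise. It also holds whenever $L$ has a cumulant tensor of order $2(d+k)$ that lies outside a certain proper algebraic set. It fails if two latents are independent. No other restriction is placed on how $L$ is generated.

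**Theorem 6:** Among models (3) satisfying (M1)–(M3), the distribution of $X$ determines $k$, $\Theta$, and the column space of $\Phi$. They are determined by which pairs of linear combinations of $X$ are independent.

Here every indicator may load on every latent, every two indicators may be adjacent, and $d=k+2$ indicators suffice. Such a graph entails no rank constraint at all.

## 6 OPEN QUESTIONS

I have characterized the entailed independence constraints between linear combinations in partially non-linear and cyclic models. To turn this into a practical search, one needs an efficient way to minimize over the subspaces in Theorem 5, or a tractable statistic with the same guarantee.

Theorem 4(ii) gives no explicit degree and does not cover non-linear feedback. It would be useful to know which standard families of cyclic models have a member with $Q\ne0$. I have also not determined when two marked graphs entail the same independence constraints.

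## 7 APPENDIX

Dot products are bilinear, also for complex vectors. Vectors indexed by a subset of $\mathbf V$ are extended by zeros, and $M_w$ denotes column $w$ of $M$.

Let $\Gamma=M\Omega M^T$ be the covariance matrix of $Z$. Extend it by a column $w^A$ and a row $w^B$ for each $w\in\mathbf F$. Set $\Gamma_{p,w^A}=\Gamma_{w^B,p}=M_{pw}$ for $p\in\mathbf V$, and put zero where a new row meets a new column.

The proof of Theorem 2 uses three lemmas.

**Lemma 1:** For every set $\mathbf R$ of rows and $\mathbf C$ of columns, $\operatorname{rank}\Gamma_{\mathbf R,\mathbf C}\le t(\mathbf R,\mathbf C)$. Equality holds for all $\mathbf R,\mathbf C$ outside a proper algebraic set of $(\Lambda,\Omega)$.

**Proof.** Take a linear model on $G_{ext}$. Up to scaling of the new rows and columns, its matrix $\mathrm{cov}(\mathbf R,\mathbf C)$ is $\Gamma_{\mathbf R,\mathbf C}$, with $\Omega_{ww}$ increased by the variance contributed by $w^A$ and $w^B$. So a minor of $\Gamma$ is the zero rational function exactly when the corresponding covariance minor is. Apply Theorem 1 to $G_{ext}$. Q.E.D.

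Say that subspaces $\mathcal U,\mathcal V$ *fit* a split if, for all $u\in\mathcal U$ and $v\in\mathcal V$,

$$u^T\Gamma_{\mathbf A,\mathbf K_A}=0,\qquad \Gamma_{\mathbf K_B,\mathbf B}\,v=0,\qquad u^T\Gamma_{\mathbf A,\mathbf B}\,v=0.\tag{4}$$

**Lemma 2:** Over $\mathbb R$ or $\mathbb C$, subspaces of codimensions at most $a$ and $b$ fitting a given split exist if and only if

$$a\ge\operatorname{rank}\Gamma_{\mathbf A,\mathbf K_A},\quad b\ge\operatorname{rank}\Gamma_{\mathbf K_B,\mathbf B},\quad a+b\ge\operatorname{rank}\Gamma_{\mathbf A\cup\mathbf K_B,\,\mathbf B\cup\mathbf K_A}.$$

**Proof.** Let $a_0,b_0$ be the first two ranks. They are the codimensions of the solution spaces $\mathcal U_0,\mathcal V_0$ of the first two equations in (4). Let $\rho$ be the rank of the bilinear form $\Gamma_{\mathbf A,\mathbf B}$ on $\mathcal U_0\times\mathcal V_0$.

No trek joins $\mathbf K_B$ to $\mathbf K_A$, so $\Gamma_{\mathbf K_B,\mathbf K_A}=0$. Repeated rows and columns do not affect rank. Hence, by row and column elimination, the third rank is

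$$\operatorname{rank}\begin{pmatrix}\Gamma_{\mathbf A,\mathbf B}&\Gamma_{\mathbf A,\mathbf K_A}\\ \Gamma_{\mathbf K_B,\mathbf B}&0\end{pmatrix}=a_0+b_0+\rho.$$

A form of rank $\rho$ vanishes on some pair of subspaces of codimensions at most $a'$ and $b'$ exactly when $a'+b'\ge\rho$. Take $a'=a-a_0$ and $b'=b-b_0$. Q.E.D.

**Lemma 3:** Every marked graph has a model with the following properties. The variances in $\Omega$ are positive, $\eta$ takes finitely many values, and equality holds throughout Lemma 1. Moreover, if real or complex subspaces $\mathcal U,\mathcal V$ satisfy

$$E[(u\cdot X)^j(v\cdot X)^k]=E[(u\cdot X)^j]\,E[(v\cdot X)^k]\tag{5}$$

for all $u\in\mathcal U$, $v\in\mathcal V$ and $j,k\ge0$, then they fit some split.

**Proof.** I construct a family of models in which (5) depends on $(u,v)$ only through finitely many combinatorial patterns. A pair that satisfies (5) for a generic member then satisfies it for every member.

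*Step 1: The family.* Fix a rational $\Lambda$ and a positive $\Omega$ giving equality throughout Lemma 1. In particular, for free $w$, $M_{pw}\ne0$ exactly when $w$ is an ancestor of $p$. Also $\Gamma_{pp'}\ne0$ exactly when a trek joins $p$ and $p'$.

Choose a positive integer $q$ such that $qM$ is an integer matrix, and an integer $\ell$ larger than the absolute values of its entries. Let $h=\#\mathbf F$. For each *level* $j=1,\dots,2h+1$, put $r_j=2\pi q\ell^j$. Let $\zeta_w$ consist of independent uniform variables $\zeta_{w,j}$ on $(0,1)$, and set

$$\eta_w=\sum_j r_j\,\xi_{w,j},\qquad \xi_{w,j}=1\{\zeta_{w,j}\le g_{w,j}(X)\}.$$

Here $g_{w,j}$ is a linear combination of $1$ and the functions $\cos(X_p/\ell^j)$ and $\sin(X_p/\ell^j)$, for $p\in\mathbf N(w)$. Let $\theta$ be the vector of all their coefficients. Call $\theta$ *admissible* if every $g_{w,j}$ takes values in $[0,1]$. For each $(w,j)$, the admissible coefficients contain zero and have non-empty interior.

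Since $X=Z+M\eta$, a bit $\xi_{w,j'}$ with $j'\ge j$ changes $X_p/\ell^j$ by a multiple of $2\pi$. Thus $g_{w,j}(X)$ depends only on $Z$ and on bits of lower levels. The equations, and their closed subsystems, can therefore be solved uniquely level by level, whatever cycles $G$ contains. So each admissible $\theta$ defines a model with a reduced form.

Given $Z$, the probability of a configuration of bits is a product of factors $g_{w,j}$ and $1-g_{w,j}$. It is therefore a finite linear combination of functions $e^{i\omega\cdot Z}$, with coefficients polynomial in $\theta$. Now

$$E\,e^{(z+i\omega)\cdot Z}=e^{z\cdot\Gamma z/2}\,e^{z\cdot i\Gamma\omega}\,e^{-\omega\cdot\Gamma\omega/2}.$$

Hence, for $z\in\mathbb C^{\mathbf V}$,

$$m_\theta(z):=E\,e^{z\cdot X}=e^{z\cdot\Gamma z/2}\sum_{\mu\in\mathcal E}c_\mu(\theta)\,e^{z\cdot\mu},\tag{6}$$

where the finite set $\mathcal E\subset\mathbb C^{\mathbf V}$ does not depend on $\theta$, and the $c_\mu$ are polynomials with sum 1. Use (6) to define $m_\theta$ for all complex $\theta$. Note that $m_0(z)=e^{z\cdot\Gamma z/2}$.

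*Step 2: A generic member.* For $\mathcal I,\mathcal J\subseteq\mathcal E$, consider the polynomial

$$\sum_{\mu\in\mathcal I\cap\mathcal J}c_\mu-\Big(\sum_{\mu\in\mathcal I}c_\mu\Big)\Big(\sum_{\mu\in\mathcal J}c_\mu\Big).\tag{7}$$

There are finitely many of these. Choose an admissible $\theta^*$ at which only the identically zero ones vanish. This is the model of the lemma.

Suppose $u,v$ satisfy (5) at $\theta^*$ for all $j,k$. Since $m_{\theta^*}$ is entire, the identity

$$m_\theta(su+tv)=m_\theta(su)\,m_\theta(tv)\qquad(s,t\in\mathbb C)\tag{8}$$

holds at $\theta^*$. I claim it holds for every complex $\theta$.

Put $\gamma=u\cdot\Gamma v$ and $R(s,t)=\sum_\mu c_\mu(\theta^*)e^{s\,u\cdot\mu+t\,v\cdot\mu}$. Then (8) reads

$$e^{\gamma st}R(s,t)=R(s,0)R(0,t).$$

Suppose $\gamma\ne0$. For small $t\neq0$, the two sides are exponential sums in $s$ with disjoint sets of exponents, so both vanish identically. But at $s=0$ they equal $R(0,t)$, which is close to 1. Hence $\gamma=0$.

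By linear independence of exponentials, (8) at any $\theta$ is now equivalent to the vanishing of (7) for every level set $\mathcal I$ of $\mu\mapsto u\cdot\mu$ and every level set $\mathcal J$ of $\mu\mapsto v\cdot\mu$. These polynomials vanish at $\theta^*$, hence identically. The claim follows.

*Step 3: Removing one level.* Call complex vectors $x,y$ *$j$-uncoupled* if $m_\theta(x+y)=m_\theta(x)m_\theta(y)$ for every complex $\theta$ that is zero on all levels above $j$. This implies that they are $(j-1)$-uncoupled. Put

$$\chi_{w,j}(z)=\exp(r_j\,z\cdot M_w),\qquad \Delta_{p,j}=i\,\ell^{-j}\,\mathbf 1_p,$$

where $\mathbf 1_p$ is a coordinate vector. Say that $z$ *sees* $w$ at level $j$ if $\chi_{w,j}(z)\ne1$. If $x,y$ are $j$-uncoupled, then:

- **(a)** They do not both see the same $w$ at level $j$.
- **(b)** If $x$ sees $w$ at level $j$ and $p\in\mathbf N(w)$, then $x+\Delta_{p,j}$ and $y$ are $(j-1)$-uncoupled.

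To prove this, let $\theta'$ be zero on levels $j$ and above. Obtain $\theta$ from $\theta'$ by making the single function $g_{w,j}$ non-zero. For admissible parameters, the new bit affects no other bit and does not change the value of $g_{w,j}$. Writing $\chi=\chi_{w,j}$,

$$m_\theta(z)=m_{\theta'}(z)+(\chi(z)-1)\,E_{\theta'}\big[e^{z\cdot X}g_{w,j}(X)\big].$$

This identity is polynomial in the parameters, so it extends to complex values. Take $g_{w,j}(X)=\tau e^{\Delta\cdot X}$, with $\Delta=0$ or $\Delta=\Delta_{p,j}$. Then

$$m_\theta(z)=m_{\theta'}(z)+\tau\,(\chi(z)-1)\,m_{\theta'}(z+\Delta).$$

Substitute this into $m_\theta(x+y)=m_\theta(x)m_\theta(y)$. The coefficient of $\tau^2$ gives

$$(\chi(x)-1)(\chi(y)-1)\,m_{\theta'}(x+\Delta)\,m_{\theta'}(y+\Delta)=0.$$

At $\theta'=0$ the last two factors are non-zero, which proves (a). If $\chi(x)\ne1$, then $\chi(y)=1$ and $\chi(x+y)=\chi(x)$. The coefficient of $\tau$ then gives

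$$m_{\theta'}(x+\Delta+y)=m_{\theta'}(x+\Delta)\,m_{\theta'}(y)$$

for every $\theta'$, which proves (b).

*Step 4: Finding the split.* Let $\mathbf S$ be the smallest closed set containing $\mathbf S_0=\{w\in\mathbf F:u\cdot M_w\ne0\}$. Define $\mathbf T$ from $v$ in the same way.

Start with $\mathcal X=\mathbb Cu$ and $\mathcal Y=\mathbb Cv$. By Step 2, all pairs in $\mathcal X\times\mathcal Y$ are $(2h+1)$-uncoupled. Each vertex of $\mathbf S_0$ is seen at every level by some member of $\mathcal X$.

For $j=2h+1,\dots,h+2$ in turn, add to $\mathcal X$ every vector $x+\Delta_{p,j}$ such that $x$ is a current member of $\mathcal X$ that sees some $w$ at level $j$, and $p\in\mathbf N(w)$. By (b), all pairs are $(j-1)$-uncoupled after this round.

If $w'$ is a free ancestor of such a $p$, and $j'<j$, then

$$\frac{\chi_{w',j'}(x+\Delta_{p,j})}{\chi_{w',j'}(x)}=\exp\big(2\pi i\,qM_{pw'}\,\ell^{\,j'-j}\big)\ne1,$$

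because $0<|qM_{pw'}|<\ell$. So at each lower level, one of these two vectors sees $w'$.

Each round thus performs one step of the closure of $\mathbf S_0$. After $h$ rounds, every vertex of $\mathbf S$ is seen at all remaining levels. Also, for each $p\in\mathbf N(\mathbf S)$, two members of $\mathcal X$ differ by some $\Delta_{p,j}$. Enlarge $\mathcal Y$ in the same way, using levels $h+1,\dots,2$.

All pairs are now 1-uncoupled. By (a) at level 1, $\mathbf S\cap\mathbf T=\varnothing$. Taking $\theta=0$ gives $e^{x\cdot\Gamma y}=1$ on $\mathcal X\times\mathcal Y$. Taking ratios of these equations gives, for $p\in\mathbf N(\mathbf S)$, $p'\in\mathbf N(\mathbf T)$, suitable levels $j,j'$, and all $s,t$,

$$e^{it(\Gamma v)_p/\ell^j}=1,\qquad e^{is(\Gamma u)_{p'}/\ell^{j'}}=1,\qquad e^{-\Gamma_{pp'}/\ell^{j+j'}}=1.$$

Hence $(\Gamma v)_p=(\Gamma u)_{p'}=0$. Since $\Gamma_{pp'}$ is real it is also zero, so no trek joins $\mathbf N(\mathbf S)$ to $\mathbf N(\mathbf T)$. Thus $(\mathbf S,\mathbf T)$ is a split. Together with $\gamma=0$ and the definitions of $\mathbf S$ and $\mathbf T$, these equations show that $u,v$ satisfy (4).

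Finally, all $u\in\mathcal U$ outside finitely many proper subspaces have the same $\mathbf S_0$, and likewise for $\mathcal V$. So (4) holds for one split on a dense subset of $\mathcal U\times\mathcal V$, and hence on all of it. Q.E.D.

**Proof of Theorem 2.** Suppose a split satisfies (2), and take any model. By Lemmas 1 and 2, there are real subspaces $\mathcal U,\mathcal V$ of codimensions at most $a,b$ that fit the split. For $u\in\mathcal U$, (4) gives

$$u\cdot X=u\cdot Z+\sum_{w\in\mathbf S}(u\cdot M_w)\,\eta_w.$$

By the reduced form, these variables are functions of $(u\cdot Z)_{u\in\mathcal U}$, $Z_{\mathbf N(\mathbf S)}$ and $\zeta_{\mathbf S}$. Likewise the variables $v\cdot X$ are functions of $(v\cdot Z)_{v\in\mathcal V}$, $Z_{\mathbf N(\mathbf T)}$ and $\zeta_{\mathbf T}$.

The two Gaussian collections are uncorrelated, by (4) and the absence of treks between $\mathbf N(\mathbf S)$ and $\mathbf N(\mathbf T)$. They are jointly Gaussian and hence independent. Since $\mathbf S\cap\mathbf T=\varnothing$, the vectors $Z,\zeta_{\mathbf S},\zeta_{\mathbf T}$ are also independent. So the constraint holds.

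Conversely, suppose the model of Lemma 3 satisfies the constraint. The subspaces satisfy (5), so they fit a split. Lemma 2 and equality in Lemma 1 give (2). That model does not depend on $\mathbf A,\mathbf B,a,b$, which proves the last assertion. Q.E.D.

**Proof of Theorem 3.** (i) Suppose $G$ is linear below a t-separating pair $(\mathbf C_A;\mathbf C_B)$ of sizes at most $a$ and $b$. Let $\mathbf S$ be the set of vertices with a directed path to $\mathbf A$ that contains no member of $\mathbf C_A$. Define $\mathbf T$ from $\mathbf B$ and $\mathbf C_B$ in the same way. By t-separation, $\mathbf S$ and $\mathbf T$ are disjoint.

Let $w\in\mathbf S$ and $p\in\mathbf N(w)$. Extend any directed path ending at $p$ by the edge $p\to w$ and a path from $w$ to $\mathbf A$ avoiding $\mathbf C_A$. If the result met $\mathbf C_A$, its portion from the last meeting onward would violate linearity below the pair. So every ancestor of $\mathbf N(\mathbf S)$ is in $\mathbf S$, and similarly for $\mathbf T$. Hence $(\mathbf S,\mathbf T)$ is a split.

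In a trek from $\mathbf A$ to $\mathbf K_A$, the first path contains a vertex of $\mathbf V\setminus\mathbf S$, so it meets $\mathbf C_A$. Similarly, the second path of a trek from $\mathbf K_B$ to $\mathbf B$ meets $\mathbf C_B$. These facts give the first two inequalities in (2). They also show that $(\mathbf C_A;\mathbf C_B)$ t-separates $\mathbf A\cup\mathbf K_B$ from $\mathbf B\cup\mathbf K_A$, which gives the third.

Conversely, let a split satisfy (2). A directed path from $w\notin\mathbf S$ to $\mathbf A$ extends to a trek between $\mathbf A$ and $w^A$. Take the union of a smallest pair t-separating $\mathbf A$ from $\mathbf K_A$, and replace each new vertex in it by its child. This gives at most $a$ vertices meeting every directed path from $\mathbf V\setminus\mathbf S$ to $\mathbf A$. Let $\mathbf C_A$ be a minimal subset with this property, and construct $\mathbf C_B$ likewise. The top of any trek is outside $\mathbf S$ or outside $\mathbf T$, so $(\mathbf C_A;\mathbf C_B)$ t-separates $\mathbf A$ from $\mathbf B$.

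Suppose a path from $c\in\mathbf C_A$ to $\mathbf A$ never returns to $\mathbf C_A$ and contains a non-linear edge $p\to w$. Then $w\in\mathbf S$. As $\mathbf S$ is closed and all vertices are free, every ancestor of $c$ is in $\mathbf S$. This contradicts the minimality of $\mathbf C_A$. The same argument applies to $\mathbf C_B$.

(ii) Make an invertible linear change of coordinates from $\mathbf A$ to $(\mathbf E_A,\mathbf C_A)$, where $\mathbf E_A$ lists the combinations given by a basis of $\mathcal U$. Do the same for $\mathbf B$, and treat all the new coordinates as latent.

Using conditional quantile functions, generate $\mathbf E_A$ and $\mathbf E_B$ by two disconnected complete acyclic graphs. Then generate the members of $\mathbf C_A$ and $\mathbf C_B$ in turn, conditional on everything earlier. Recover $\mathbf A$ linearly from $(\mathbf E_A,\mathbf C_A)$, and $\mathbf B$ from $(\mathbf E_B,\mathbf C_B)$. The pair $(\mathbf C_A;\mathbf C_B)$ has the required properties. Q.E.D.

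**Proof of Theorem 4.** (i) Fix a constraint that is not entailed. Then $a<\#\mathbf A$ and $b<\#\mathbf B$. The pairs of complex subspaces of codimensions $a$ and $b$ form a projective variety, on which the equations (5) are closed algebraic conditions.

For the model of Lemma 3 these equations have no common solution, by Lemmas 1–3 and Theorem 2. By the Hilbert basis theorem, those with $j+k\le\nu$ already have none, for some $\nu$.

Projection along a projective variety preserves algebraic closedness. So the arrays of moments up to order $\nu$ for which a solution exists form an algebraic set, and this set omits the model of Lemma 3. Choose a polynomial that vanishes on the set but not at that model. It vanishes at every model with finite moments of order $\nu$ that satisfies the constraint, since (5) extends from real subspaces to their complexifications. Let $Q$ be the product of these polynomials over the finitely many constraints that are not entailed.

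(ii) Order $\mathbf F$ so that the free ancestors of $\mathbf N(w)$ precede $w$. Start from the model of Lemma 3. I replace its functions by polynomials from last to first, keeping $Q\ne0$.

When $w$ is reached, all later functions are polynomials. Each moment used by $Q$ is therefore a finite sum of terms $E[\eta_w^{\,j}H]$, where $H$ is a polynomial in $Z$, the earlier $\eta$'s, and the later Gaussian $\zeta$'s.

Let $Y=X_{\mathbf N(w)}$, or let $Y$ be a new standard Gaussian variable if $\mathbf N(w)=\varnothing$. The earlier $\eta$'s still take finitely many values, so $Y$ has a non-atomic distribution with Gaussian tails. Given $Y$ and the variables in $H$, the distribution of $\eta_w$ depends only on $Y$.

The theorem of Dvoretzky, Wald and Wolfowitz (1951) says that a randomized choice among finitely many values can be replaced by a deterministic one, preserving the integral of each choice probability against finitely many finite non-atomic measures. Apply it to the positive and negative parts of the measures $E[H;\,Y\in\cdot\,]$. It gives a bounded function $g$ with $E[g(Y)^jH]=E[\eta_w^{\,j}H]$ for all the relevant terms.

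Because $Y$ has Gaussian tails, polynomials are dense in $L^\kappa$ of its distribution for every finite $\kappa$. By Hölder's inequality, replacing $g$ with a sufficiently close polynomial keeps $Q\ne0$.

The process ends with a polynomial model of some degree $D_0$ for which $Q\ne0$. For $D\ge D_0$, $Q$ is thus a non-zero rational function of the parameters, and its zero set has measure zero. Q.E.D.

**Proof of Theorem 5.** If $P$ satisfies $c$, then $\delta_c(P)=0$. Conversely, suppose $\delta_c(P)=0$. By compactness, a minimizing sequence of subspaces has a subsequence converging to some $(\mathcal U,\mathcal V)$.

Any $u\in\mathcal U$ and $v\in\mathcal V$ are limits of vectors from this subsequence. Passing to the limit at continuity points of the marginal distribution functions shows that $u\cdot\mathbf A$ and $v\cdot\mathbf B$ are independent. So the characteristic function factorizes on $\mathcal U\times\mathcal V$, and $P$ satisfies $c$.

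Let $\mathcal H$ be the class of intersections of two sets of the form $\{x\in\mathbb R^d:u\cdot x\le s\}$. For every $c$,

$$|\delta_c(P_n)-\delta_c(P)|\le3\sup_{H\in\mathcal H}|P_n(H)-P(H)|.$$

The class has VC dimension $O(d)$. The supremum therefore has expectation $O(\sqrt{d/n})$, and exceeds its expectation by more than $\sqrt{\log(1/\alpha)/(2n)}$ with probability at most $\alpha$ (Devroye & Lugosi 2001). Q.E.D.

**Proof of Theorem 6.** I use the Darmois–Skitovich theorem: if two linear forms in independent variables are independent, every variable appearing in both is Gaussian or constant (Kagan et al. 1973).

Put $Y=(I-\Theta)X=\Phi L+e$, and write linear forms in $X$ as $u\cdot Y$. Let $\mathcal C$ be the space of forms with $\Phi^Tu=0$, and $\mathcal C_i$ its subspace with $u_i=0$. By (M2), $\dim\mathcal C=d-k\ge2$ and the $\mathcal C_i$ are distinct hyperplanes of $\mathcal C$.

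I claim that $u\cdot Y$ and $v\cdot Y$ are independent exactly when $u$ and $v$ have disjoint supports and one of the two forms is in $\mathcal C$. Sufficiency is immediate. For necessity, let $\alpha=\Phi^Tu$ and $\beta=\Phi^Tv$, and let $\psi$ denote log characteristic functions near the origin. Independence gives

$$\psi_L(s\alpha+t\beta)=\psi_{u\cdot Y}(s)+\psi_{v\cdot Y}(t)-\sum_i\psi_{e_i}(su_i+tv_i).$$

By (M3), $\alpha=\alpha_0\gamma$ and $\beta=\beta_0\gamma$ for some vector $\gamma\ne0$. Both forms are then linear in the independent variables $\gamma\cdot L,e_1,\dots,e_d$, so $u_iv_i=0$ for all $i$.

If $\alpha_0\beta_0\ne0$, the displayed identity now makes $\psi_{\gamma\cdot L}$ additive near zero, so $\gamma\cdot L$ is constant. This contradicts (M3) for any plane containing $\gamma$. The claim follows.

Let a second model with the same independent pairs have space $\mathcal C'$ and direct effects $\Theta'$. The forms $Y_i$ are a basis and $\mathcal C'$ has codimension at least two, so at least two $Y_i$ lie outside $\mathcal C'$. Each $Y_i$ is independent of every form in $\mathcal C_i$. The claim, applied to the second model, gives $\mathcal C_i\subseteq\mathcal C'$ for those two indices. Hence $\mathcal C\subseteq\mathcal C'$, and by symmetry $\mathcal C=\mathcal C'$. This determines $k$.

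By the claim, the multiples of the $Y_i$ are the only forms that are independent of every member of some hyperplane of $\mathcal C$. So $I-\Theta'$ is obtained from $I-\Theta$ by permuting and scaling rows. As in Shimizu et al. (2006), acyclicity implies that only the identity permutation leaves the diagonal free of zeros. Both diagonals consist of ones, so $\Theta'=\Theta$. Finally, the column space of $\Phi$ is the orthogonal complement of $\mathcal C$ in the coordinates $u$. Q.E.D.

**The sufficient conditions for (M3).** A sufficiently smooth function that is a sum of $m$ functions of single linear forms is annihilated by a product of at most $m$ derivatives in distinct directions.

In the quadratic example, the log characteristic function is $-s^2/(2(1-2it))$ plus a function of $t$. We may suppose that one of the derivatives is $\partial_s$, which leaves $-s/(1-2it)$. The others have the form $\partial_t+\lambda\,\partial_s$, and they never make the coefficient of $s$ vanish. So (M3) holds.

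In general, failure of (M3) gives a plane and a non-zero homogeneous differential operator of order $m=d+2$ that annihilates the restriction of the cumulant form of order $\nu$ to that plane. The plane and the operator, up to scale, range over a projective variety of dimension $2(k-2)+m$. Each choice imposes $\nu-m+1$ independent linear conditions on the form. For $\nu=2(d+k)$ the number of conditions exceeds that dimension, so the exceptional forms lie in a proper algebraic set.
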